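# Stimulus-Locked Brain Networks under Arbitrary Subject-Specific Noise: Sharp Rates and a Transition at Four Subjects

Claude

*Autonomous unpublished manuscript*

**Abstract.** In natural viewing experiments, the stimulus-locked brain network is estimated across subjects, with the subject-specific covariance matrices treated as nuisance parameters. We determine the cost of leaving these matrices unrestricted. A number $\epsilon\in(0,1]$ summarizes the nuisance, so that an analyst who knew the nuisance would have $n\epsilon$ effective scans out of $n$. Without this knowledge, the effective number of scans $m$ is $n\epsilon^{4/3}$ for two subjects, $n\epsilon^{8/7}$ for three, $n\epsilon/\log(e/\epsilon)$ for four, and $n\epsilon$ for five or more. When the dimension is polynomial in $m$, the minimax rate is $(\log m/m)^{2/5}$ up to constants, both for estimating the time-varying network and for testing its maximum degree. The upper bounds come from a procedure that adapts to $\epsilon$ and controls the type I error in finite samples under every nuisance. Pooling the subjects into two group averages loses a polynomial factor, whereas five groups lose only a constant.

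## 1 Introduction

When several subjects watch the same movie, each recording is a shared stimulus-induced signal plus a subject-specific effect. Tan, Lu, Zhang and Liu (2019) model the shared signal by a time-varying Gaussian graphical model on $d$ regions. They estimate it from a smoothed inter-subject covariance and test whether its maximum degree ever exceeds $k$. With $n$ scans and the best bandwidth, their estimation bound is of order $\{\log(dn)/n\}^{2/5}$.

Tan et al. state that their theory requires only positive definiteness of the subject-specific covariances. This would be valuable, because artifacts can inflate the noise in individual scans enormously. However, the variance of an inter-subject product contains the product of two noise variances, and their proofs treat such moments as constants. Their guarantees are therefore not uniform in the nuisance. In this paper, we ask which uniform guarantees are possible for any method.

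We summarize the nuisance by $\epsilon$, a local time average of the inverse squared noise variance. In an important special case, a fraction $\epsilon$ of the scans is *clean*, meaning that its noise is bounded, and nothing is known about the other scans. The table gives our answer. Both rows are sharp.

| Number of subjects $N$ | 2 | 3 | 4 | $\ge5$ |
|---|---|---|---|---|
| Effective scans, general nuisance | $n\epsilon^{4/3}$ | $n\epsilon^{8/7}$ | $n\epsilon/\log(e/\epsilon)$ | $n\epsilon$ |
| Clean scans needed for consistency, fixed $d$ | $\gg n^{1/4}$ | $\gg n^{1/8}$ | $\gg\sqrt{\log n}$ | $\gg1$ |

A heuristic explains the role of four. Suppose that the scans that are not clean have noise standard deviation $R$. Such a scan looks clean in all $N$ subjects with probability about $R^{-N}$, which can dilute the information from the clean scans to $\epsilon^2R^N$. The noisy scans have inter-subject correlation of order $R^{-2}$, so they carry information $R^{-4}$. Balancing the two terms gives $\epsilon^{8/(N+4)}$, which is smaller than $\epsilon$ exactly when $N<4$. Our upper bound shows that no arrangement of noise levels across subjects and times has a worse exponent.

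Without subject-specific effects, Lu, Kolar and Liu (2018) obtain minimax rates for time-varying graphs, and Neykov, Lu and Liu (2019) prove lower bounds for degree tests in static graphs. The closest work concerns estimating a common *mean* under unknown variances, a problem going back to Neyman and Scott (1948) and revived by Chierichetti et al. (2014). Liang and Yuan (2020) prove lower bounds when an unknown subset of the observations is clean. Compton and Valiant (2024) match these up to logarithmic factors, and nearly attain the known-variance rate for spherical noise in two or more dimensions. Diakonikolas et al. (2025) treat high-dimensional means.

Our two-subject exponent equals the exponent for a univariate mean, and our two-point priors follow Liang and Yuan. Those results do not apply here, because every observation has mean zero and the target is itself a variance component. To our knowledge, the rates in the table are the first for this problem. In polynomial dimension they have no logarithmic gap.

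Our procedure borrows the betting tests of Waudby-Smith and Ramdas (2024) and the idea of inverting local sign tests (Dümbgen and Johns, 2004). Its new ingredient is a weighted sign-agreement score whose mean has the correct sign, and controls its variance, at all noise levels.

## 2 Stimulus-Locked Networks with Arbitrary Subject-Specific Effects

### 2.1 A Statistical Model

Fix $N\ge2$. We observe $n$ independent copies of $(Z,X^{(1)},\dots,X^{(N)})$, where $Z\in[0,1]$. Given $Z=z$,
$$
X^{(\ell)}=S+E^{(\ell)},\qquad S\sim N_d\{0,\Sigma(z)\},\qquad E^{(\ell)}\sim N_d\{0,L^{(\ell)}(z)\},
$$
and $S,E^{(1)},\dots,E^{(N)}$ are independent. The network at time $z$ is the off-diagonal support of $\Theta(z)=\Sigma(z)^{-1}$. Throughout, we impose the following conditions from Tan et al., with fixed constants $M_\sigma,M,\rho>1$.

**Assumption 1.** The density of $Z$ lies between two positive constants.

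**Assumption 2.** The entries of $\Sigma(z)$ and their first two derivatives are at most $M_\sigma$ in absolute value. Moreover, $\|\Theta(z)\|_2\le\rho$, and each column of $\Theta(z)$ has at most $s$ nonzero entries and $\ell_1$ norm at most $M$.

The nuisance parameters $L^{(\ell)}(\cdot)$ are arbitrary measurable functions with positive definite values. Define the noise level of regions $j$ and $j'$ by
$$
\lambda_{jj'}(z)=\max\Big\{1,\ \max_\ell L^{(\ell)}_{jj}(z),\ \max_\ell L^{(\ell)}_{j'j'}(z)\Big\}.
$$
Let $\mathcal N(\epsilon)$ be the class of models such that
$$
\frac1{|J|}\int_J\lambda_{jj'}(z)^{-2}\,dz\ge\epsilon \tag{1}
$$
for all $j,j'$ and all dyadic intervals $J$ of length at least $n^{-1/5}/4$. Every nuisance satisfies (1) for some $\epsilon>0$. Replacing the integrand by $\mathbb 1\{\lambda_{jj'}(z)=1\}$ defines the clean-scan class $\mathcal N_0(\epsilon)\subset\mathcal N(\epsilon)$. Finally, put
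$$
I_N(\epsilon)=\begin{cases}\epsilon^{8/(N+4)},&N=2,3,\\ \epsilon/\log(e/\epsilon),&N=4,\\ \epsilon,&N\ge5,\end{cases}
\qquad m=nI_N(\epsilon),\qquad w(\epsilon)=\frac{I_N(\epsilon)}{\epsilon}\le1 .
$$
The function $I_N$ is an increasing bijection of $(0,1]$.

### 2.2 An Inter-Subject Sign-Agreement Estimator

For $j\le j'$, let $v=(e_j+e_{j'})/2$ and $\sigma_{jj'}(z)=v^T\Sigma(z)v\in[0,M_\sigma]$. Since
$$
\Sigma_{jj'}=2\sigma_{jj'}-(\sigma_{jj}+\sigma_{j'j'})/2, \tag{2}
$$
it suffices to estimate each function $\sigma=\sigma_{jj'}$.

Let $x_i=(v^TX_i^{(\ell)})_{\ell\le N}$ and $\tau=2N(2M_\sigma+1)$, and draw independent $\zeta_i\sim N(0,\mathbf I_N)$. For a trial function $b$ with $|b|\le 2M_\sigma+1$, set
$$
y_i(b)=x_i+\{\tau \mathbf I_N-b(Z_i)\mathbf 1\mathbf 1^T\}^{1/2}\zeta_i .
$$
The added noise subtracts $b$ from the inter-subject covariance. Given $Z_i=z$,
$$
y_i(b)\sim N\{0,\operatorname{diag}(D)+\delta\mathbf 1\mathbf 1^T\},\qquad \delta=\sigma(z)-b(z),\qquad D_\ell=\tau+v^TL^{(\ell)}(z)v. \tag{3}
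$$
We detect the sign of $\delta$ with the score
$$
g_\epsilon(y)=A(y)\left\{\frac1{1+\|y\|^2}+\frac{w(\epsilon)\,\mathbb 1\{N\le3\}}{(1+\|y\|^2)^{N/2-1}}\right\},\qquad A(y)=\binom N2^{-1}\sum_{\ell<\ell'}\operatorname{sign}(y_\ell y_{\ell'}).
$$
Note that $|g_\epsilon|\le2$. The first term emphasizes scans that look clean. The second collects information from the moderately noisy scans that could imitate them.

Fix $\alpha\in(0,1/2)$ and let $T_h=\log\{4d^2/(\alpha h^2)\}$. We use every bandwidth $h\in\{1/2,1/4,\dots\}$ with $nh^5\ge T_h$. Define $\epsilon_h$ by $nh^5I_N(\epsilon_h)=T_h$, and let $\eta_h=(M_\sigma+1)h^2$.

A *candidate* on a dyadic interval $J$ of length $h$ is an affine function $a$ whose endpoint values lie in $h^2\mathbb Z\cap[0,M_\sigma]$. We discard $a$ if, for one of the two end quarters $J'$ of $J$ and for one choice of sign,
$$
\prod_{i:Z_i\in J'}\Big[1\pm h^2w(\epsilon_h)\,g_{\epsilon_h}\{y_i(a\pm\eta_h)\}\Big]\ge e^{T_h}. \tag{4}
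$$
The same sign is used in both places.

For $z\in J$, the surviving candidates give the interval $[\min_aa(z)-\eta_h,\ \max_aa(z)+\eta_h]$. The band for $\sigma(z)$ is the intersection of these intervals over $h$ with $[0,M_\sigma]$. An empty band is replaced by $[0,M_\sigma]$. We obtain $\hat\Sigma(z)$ by substituting the band midpoints into (2). Let $\hat r(z)$ be three times the largest half-width among the bands at $z$.

We then apply the CLIME estimator of Cai, Liu and Luo (2011):
$$
\hat\Theta_j(z)\in\arg\min\big\{\|\beta\|_1:\ \|\hat\Sigma(z)\beta-e_j\|_\infty\le M\hat r(z)\big\},
$$
with $\hat\Theta_j(z)=0$ if the program is infeasible. The procedure takes polynomial time and does not use $\epsilon$.

### 2.3 Inference on Maximum Degree

For fixed $k\ge0$, the null hypothesis $H_0$ is that the maximum degree is at most $k$ at all times. The alternative $H_1(\theta)$ is that, at some time, some node has $k+1$ edges with $|\Theta_{jj'}(z)|\ge\theta$. This is the signal strength condition of Tan et al.

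> **Algorithm 1.** *Testing the maximum degree under arbitrary nuisance.*
>
> **Input:** level $\alpha$ and degree $k$.
>
> 1. Compute $\hat\Theta(z)$ and $\hat r(z)$ as in Section 2.2.
> 2. Form the edge set $\mathcal R(z)=\{(j,j'):j<j',\ |\hat\Theta_{jj'}(z)|>2M^2\hat r(z)\}$.
>
> **Output:** reject $H_0$ if some $\mathcal R(z)$ has maximum degree greater than $k$.

## 3 Theoretical Results

Positive constants $c$ and $C$ depend only on $N$, $k$, $M_\sigma$, $M$, $\rho$ and the bounds in Assumption 1. The quantities $d$, $s$ and $\epsilon$ may vary with $n$.

### 3.1 Theoretical Results on Parameter Estimation

**Theorem 1.** *(a) For every nuisance and every $n$, with probability at least $1-\alpha$,*
$$
\|\hat\Sigma(z)-\Sigma(z)\|_{\max}\le\hat r(z),\qquad\|\hat\Theta(z)-\Theta(z)\|_{\max}\le2M^2\hat r(z)\qquad\text{for all }z.
$$
*(b) If the model is in $\mathcal N(\epsilon)$ and $m\ge2$, then with probability at least $1-2\alpha$ these bounds hold and*
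$$
\sup_z\hat r(z)\le C\left\{\frac{\log(dm/\alpha)}m\right\}^{2/5}.
$$

The next theorem shows that no estimator has a larger effective number of scans.

**Theorem 2.** *Let $d,s,m\ge2$. For every estimator $\tilde\Theta$,*
$$
\sup_{\mathcal N(\epsilon)}P\left\{\sup_z\|\tilde\Theta(z)-\Theta(z)\|_{\max}\ge c\Big(\frac{\log m}m\Big)^{2/5}\right\}\ge\frac12-Cm^{-1/20}.
$$
*The same holds for estimators of $\Sigma$.*

### 3.2 Theoretical Results on Topological Inference

**Theorem 3.** *Algorithm 1 has type I error at most $\alpha$ for every nuisance and every $n$. If $m\ge2$ and $\theta\ge C\{\log(dm/\alpha)/m\}^{2/5}$, its power is at least $1-2\alpha$ on $H_1(\theta)\cap\mathcal N(\epsilon)$.*

Let $\mathrm{Risk}(\theta)$ be the infimum, over all tests, of the sum of the worst-case type I and type II errors in $\mathcal N(\epsilon)$.

**Theorem 4.** *Let $d,s\ge k+2$.*

*(a) If $m\ge2$ and $\theta\le c(\log m/m)^{2/5}$, then $\mathrm{Risk}(\theta)\ge1-Cm^{-1/20}$.*

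*(b) For every $m>0$, if $\theta\le c(1+m)^{-1/2}$, then $\mathrm{Risk}(\theta)\ge1/2$.*

Taking $\alpha=1/m$ shows that both minimax rates are of order $(\log m/m)^{2/5}$ whenever $m\to\infty$ and $\log d=O(\log m)$.

### 3.3 Known Nuisance, Group Averages and Clean Scans

**Theorem 5.** *With suitable scores, Theorems 1–4 remain true in the following settings.*

*(a) If the nuisance is known, replace $I_N(\epsilon)$ by $\epsilon$, for every $N\ge2$.*

*(b) If the subjects are split into two fixed groups and only the two group averages are kept, replace $I_N(\epsilon)$ by $\epsilon^{4/3}$, for every $N\ge2$.*

*(c) On the class $\mathcal N_0(\epsilon)$, keep $I_N(\epsilon)$ for $N\ne4$ and replace $I_4(\epsilon)$ by $\epsilon/\sqrt{\log(e/\epsilon)}$.*

By part (a), five is the smallest number of subjects for which an unknown nuisance costs only a constant factor. Part (b) concerns the reduction that Tan et al. apply to their 17 subjects. Five group averages instead form a five-subject model with no larger noise levels, so they retain $n\epsilon$ effective scans.

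**Corollary 1.** *Fix $d,s\ge k+2$, and consider $\mathcal N_0(\epsilon_n)$. The minimax testing risk tends to zero for every fixed $\theta>0$ if and only if $n\epsilon_n/a_n\to\infty$. Here $a_n$ equals $n^{1/4}$, $n^{1/8}$, $\sqrt{\log n}$ and $1$ for $N=2$, $N=3$, $N=4$ and $N\ge5$, respectively.*

## 4 Discussion

A degree test can be valid under completely arbitrary subject-specific covariances. With any fixed positive fraction of clean scans, the usual rate also survives, however large the remaining noise is. As $\epsilon$ decreases, the number of subjects determines how much of the available information can be recovered.

There are three limitations. First, when $d$ is superpolynomial in $m$, the upper bound contains $\log d$ and the lower bound contains $\log m$, and we have not closed this gap. Second, for $N\le4$ the least favorable noise level changes from scan to scan, so the extra cost need not apply to a slowly varying nuisance. Third, our constants are conservative, and we have not studied the procedure numerically.

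## Appendix A. Proof of Theorems 1 and 3

The upper bounds rest on the following lemma, which is proved in Appendix C.

**Lemma 1.** *Let $y\sim N\{0,\operatorname{diag}(D)+\delta\mathbf 1\mathbf 1^T\}$, where $\min_\ell D_\ell\ge\max(1,2N|\delta|)$. Then $\mathbb Eg_\epsilon(y)$ has the sign of $\delta$. Moreover, there is $\Psi=\Psi_\epsilon(D)\ge c(\max_\ell D_\ell)^{-2}$ such that*
$$
|\mathbb Eg_\epsilon(y)|\ge c|\delta|\Psi,\qquad \mathbb Eg_\epsilon(y)^2\le C\,\frac{\Psi+\epsilon}{w(\epsilon)}. \tag{5}
$$

In every test (4), we have $|\delta|\le M_\sigma+\eta_h\le\tau/(2N)$. Thus the lemma applies to (3).

### A.1 Proof of Theorem 1

**Coverage.** Fix $j,j',h$ and $J$. Let $a^*$ be the candidate obtained by rounding down the values of $\sigma$ at the endpoints of $J$. Since $|\ddot\sigma|\le M_\sigma$, we have $|\sigma-a^*|\le\eta_h$ on $J$. Hence $\delta\le0$ for $b=a^*+\eta_h$, and $\delta\ge0$ for $b=a^*-\eta_h$.

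Assign the factor one to scans outside $J'$. For $a=a^*$, the factors in (4) are then independent and positive, and Lemma 1 shows that their means are at most one. By Markov's inequality, $a^*$ is discarded with probability at most $4e^{-T_h}$. Summing over pairs, intervals and bandwidths gives
$$
\sum_h4d^2h^{-1}e^{-T_h}=\sum_h\alpha h\le\alpha .
$$
If no $a^*$ is discarded, all bands cover, and (2) gives the bound for $\hat\Sigma$.

On this event, $\Theta_j$ is feasible for CLIME, so $\|\hat\Theta_j\|_1\le M$. Therefore $\|\Sigma\hat\Theta_j-e_j\|_\infty\le2M\hat r$. Multiplying by $\Theta$ gives $\|\hat\Theta_j-\Theta_j\|_\infty\le2M^2\hat r$, which proves (a).

**Choice of bandwidth.** Let $h\le1/2$ be the smallest dyadic number with $mh^5\ge T_h$. If there is none, then $m\le C\log(dm/\alpha)$, and (b) follows from $\hat r\le3M_\sigma/2$. Otherwise, $h$ is one of the bandwidths used, $\epsilon_h\le\epsilon$, and $h\ge m^{-1/5}\ge n^{-1/5}$. Minimality gives $m(h/2)^5<T_{h/2}$, so
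$$
h^2\le C\{\log(dm/\alpha)/m\}^{2/5}. \tag{6}
$$

**Width.** Let $K$ be a large constant. Call a candidate *bad* if $\max_J|a-a^*|>2(Kh^2+2\eta_h)$. An affine function attains its maximum modulus on $J$ at an endpoint. On the adjacent quarter $J'$, it keeps its sign and at least half of that modulus. For a bad candidate, one of the inequalities
$$
\sigma-(a+\eta_h)\ge Kh^2,\qquad \sigma-(a-\eta_h)\le-Kh^2
$$
therefore holds throughout $J'$. We treat the first case; the second follows by reversing signs.

Write $w=w(\epsilon_h)$ and $U_i=h^2w\,g_{\epsilon_h}\{y_i(a+\eta_h)\}\mathbb 1\{Z_i\in J'\}$, so that $|U_i|\le1/2$. Since $\max_\ell D_\ell\le C\lambda_{jj'}$, Assumption 1 and (1) give
$$
\bar\Psi:=\mathbb E[\Psi\,\mathbb 1\{Z\in J'\}]\ge c\,\epsilon_hh. \tag{7}
$$
By (5) and (7), we have $\mathbb EU_i\ge cKh^4w\bar\Psi$ and $\mathbb EU_i^2\le Ch^4w\bar\Psi$. Recall that $nh^5w\epsilon_h=T_h$. Given any constant $K'$, we can thus choose $K$ so that $n(\mathbb EU_i-2\mathbb EU_i^2)\ge(K'+1)T_h$.

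For $u\ge-1/2$, we have $(1+u)^{-1}\le1-u+2u^2$. Markov's inequality now yields
$$
P\Big\{\prod_i(1+U_i)<e^{T_h}\Big\}\le e^{T_h}\{\mathbb E(1+U_1)^{-1}\}^n\le e^{-K'T_h}.
$$
Over all pairs and intervals, there are at most $(M_\sigma+1)^2d^2h^{-5}$ candidates at this bandwidth. For a large enough constant $K'$, every bad candidate is therefore discarded with probability at least $1-\alpha$. On the intersection of this event with the coverage event, all bands have width at most $Ch^2$. Together with (6), this proves (b). ∎

### A.2 Proof of Theorem 3

On the event in Theorem 1(a), every edge of $\mathcal R(z)$ is a true edge, so a true null is not rejected. On the same event, $\mathcal R(z)$ contains every edge with $|\Theta_{jj'}(z)|>4M^2\hat r(z)$. The power statement follows from Theorem 1(b). ∎

## Appendix B. Proof of Theorems 2 and 4

Fix a constant $\kappa\in(0,1/2]$. For a probability measure $\mu$ on $[1,\infty)$, let $q_\delta$ be the density on $\mathbb R^N$ of the mixture
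$$
\int N\{0,(1+\delta)\mathbf 1\mathbf 1^T+\kappa t\,\mathbf I_N\}\,\mu(dt).
$$

**Lemma 2.** *For every $\epsilon\in(0,1]$, there is a finitely supported $\mu$ with $\int t^{-2}\mu(dt)\ge\epsilon$ such that*
$$
\chi^2(q_\delta,q_0)\le C\delta^2I_N(\epsilon)\qquad\text{for }0\le\delta\le1/8.
$$

The proof is deferred to Appendix C.

### B.1 Proof of Theorem 4

**The networks.** Let $G$ be the star joining node $1$ to nodes $2,\dots,k+1$, and let $A_G$ be its adjacency matrix. Put $\Theta_0=\mathbf I_d+\gamma_0A_G$ and $\Sigma_0=\Theta_0^{-1}$. Choose the constant $\gamma_0>0$ so small that $\mathbf I_d/2\preceq\Sigma_0\preceq2\mathbf I_d$ and the bounds involving $M_\sigma$, $M$ and $\rho$ hold strictly.

Let $v$ be the positive multiple of $e_1+e_{k+2}$ with $v^T\Sigma_0v=1$, and let $u=\Sigma_0v$. For a function $\delta(z)\ge0$, the Sherman–Morrison formula gives the pair
$$
\Sigma(z)=\Sigma_0+\delta(z)uu^T,\qquad\Theta(z)=\Theta_0-\frac{\delta(z)}{1+\delta(z)}vv^T. \tag{8}
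$$
Assumption 2 holds if $\delta$ and its first two derivatives are bounded by a small constant. The choice $\delta\equiv0$ satisfies $H_0$. Any other such choice adds the edge $(1,k+2)$ and satisfies $H_1(c\|\delta\|_\infty)$.

**The nuisance.** For a function $t(z)\ge1$, give every subject the covariance
$$
L(z)=\kappa\big[\Sigma_0+\{t(z)-1\}uu^T\big]. \tag{9}
$$
Since $uu^T\preceq\Sigma_0$, we have $\lambda_{jj'}(z)\le t(z)$.

Partition $[0,1]$ into $H$ equal cells, where $H$ is a large power of two. On each cell, let $t(z)$ be the quantile function of $\mu$ evaluated at $Hz+\varphi$ modulo one. The phases $\varphi$ are uniform on $[0,1]$ and independent across cells. For every choice of phases, $t$ has distribution $\mu$ under normalized Lebesgue measure on each cell. The model therefore lies in $\mathcal N(\epsilon)$.

If $Z_1,\dots,Z_n$ fall in distinct cells, then under this prior the values $t(Z_i)$ are independent draws from $\mu$, conditionally on the $Z_i$. Two of the $Z_i$ share a cell with probability $O(n^2/H)$. Letting $H\to\infty$, it suffices to prove the bounds in the experiment in which each scan has an independent noise level $t\sim\mu$.

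**Reduction to one direction.** Put $x=(v^TX^{(\ell)})_{\ell\le N}$. Given $Z$ and $t$, equations (8) and (9) show that the residuals $X^{(\ell)}-ux_\ell$ are uncorrelated with $x$, and hence independent of it. Their joint law depends on neither $\delta$ nor $t$. They can therefore be ignored, and $x$ has density $q_{\delta(Z)}$ given $Z$.

**The testing bounds.** Let $1/h=\lceil(m/\log m)^{1/5}\rceil$, and let $\phi\ge0$ be a smooth function supported in $(0,1)$ with maximum one. For a small constant $c_0$, put
$$
\delta_l(z)=c_0h^2\phi(z/h-l),\qquad l=0,\dots,1/h-1.
$$
Let $R_l=q_{\delta_l(Z)}(x)/q_0(x)$ be the likelihood ratio of one scan. The supports of the $\delta_l$ are disjoint, so $\mathbb E_0R_lR_{l'}=1$ for $l\ne l'$. Lemma 2 gives $\mathbb E_0R_l^2\le1+Cc_0^2h^5I_N(\epsilon)$.

For $n$ scans, the $\chi^2$ divergence of the uniform mixture of these alternatives from the null is thus at most
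$$
h\exp(Cc_0^2mh^5)\le hm^{Cc_0^2}\le Cm^{-1/10},
$$
provided that $c_0$ is small. Total variation is at most half the square root of the $\chi^2$ divergence, which proves (a).

For (b), take the constant function $\delta=c_0(1+m)^{-1/2}$. The divergence is then at most $\exp(Cc_0^2)-1\le1$. ∎

### B.2 Proof of Theorem 2

Take $k=0$ above. By (8), each alternative differs from the null by at least $ch^2$ in the loss of Theorem 2, for both $\Sigma$ and $\Theta$. Consider the test that rejects when the estimate is at distance at least $ch^2/2$ from the null parameter. It can err only when the estimation error is at least $ch^2/2$. The bound just proved for these models now gives the theorem. ∎

## Appendix C. Proof of Technical Lemmas

### C.1 Proof of Lemma 1

Order the subjects so that $D_1\le\dots\le D_N$. Write $V=\operatorname{diag}(D)+\delta\mathbf 1\mathbf 1^T$, $w=w(\epsilon)$, and
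$$
p=\prod_\ell D_\ell^{-1/2},\qquad F(\omega)=\prod_\ell(1+\omega D_\ell)^{-1/2}\quad(\omega\ge0).
$$
We have $\frac12\operatorname{diag}(D)\preceq V\preceq\frac32\operatorname{diag}(D)$. Hence the density of $y$ is at most $Cp$, and
$$
cF(\omega)\le\det(\mathbf I+2\omega V)^{-1/2}\le F(\omega).
$$
The definition of $F$ gives
$$
F(\omega)\le p\,\omega^{-N/2}\ \text{ for }\omega>0,\qquad \frac{F(\omega)}{\sqrt{D_1D_2}}\ge c\,p\,D_2^{N/2-1}\ \text{ for }\omega\le\frac1{D_2}. \tag{10}
$$

**The mean.** Tilting the law of $y$ by $e^{-\omega\|y\|^2}$ gives a Gaussian law with covariance $V_\omega=(V^{-1}+2\omega\mathbf I)^{-1}$. Let $r_{\ell\ell'}$ denote its correlations. Sheppard's arcsine formula gives
$$
\mathbb E\big\{\operatorname{sign}(y_\ell y_{\ell'})e^{-\omega\|y\|^2}\big\}=\frac2\pi\det(\mathbf I+2\omega V)^{-1/2}\arcsin r_{\ell\ell'}.
$$
Let $G_\ell=1+2\omega D_\ell$. Applying the Sherman–Morrison formula to $2\omega V_\omega=\mathbf I-(\mathbf I+2\omega V)^{-1}$, we find
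$$
(V_\omega)_{\ell\ell'}=\frac{\delta}{G_\ell G_{\ell'}\,(1+2\omega\delta\sum_iG_i^{-1})}\qquad(\ell\ne\ell').
$$
This also holds at $\omega=0$. The last factor in the denominator lies in $[1/2,3/2]$, because $2\omega/G_i\le1/D_i$. Thus every $r_{\ell\ell'}$ has the sign of $\delta$.

If $\omega\le1/D_2$, then $G_1,G_2\le3$. Since $V_\omega\preceq V$, it follows that $|r_{12}|\ge c|\delta|/\sqrt{D_1D_2}$.

For $\gamma\ge0$, we have $(1+\|y\|^2)^{-\gamma}=\int e^{-\omega\|y\|^2}\nu_\gamma(d\omega)$. Here $\nu_\gamma$ is the Gamma$(\gamma,1)$ law, and $\nu_0$ is the point mass at zero. Consequently, $\mathbb E\{A(y)(1+\|y\|^2)^{-\gamma}\}$ has the sign of $\delta$, and
$$
\big|\mathbb E\{A(y)(1+\|y\|^2)^{-\gamma}\}\big|\ge\frac{c|\delta|}{\sqrt{D_1D_2}}\int_{[0,1/D_2]}F\,d\nu_\gamma. \tag{11}
$$

For $\gamma=1$, the right side is at least $c|\delta|\Psi_0$, where
$$
\Psi_0=\frac1{\sqrt{D_1D_2}}\int_0^{1/D_2}F(\omega)\,d\omega\ \ge\ c\max\big\{D_N^{-2},\ pD_2^{N/2-2}\big\}. \tag{12}
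$$
The first lower bound in (12) comes from the range $\omega\le1/D_N$, and the second from (10).

For $\gamma=N/2-1$, we have $\nu_\gamma[0,1/D_2]\ge cD_2^{1-N/2}$. By (10), the right side of (11) is then at least $c|\delta|p$. This proves the claims about the mean, with
$$
\Psi=\Psi_0+wp\,\mathbb 1\{N\le3\}.
$$

**The second moment.** Since $F$ is decreasing,
$$
\mathbb E(1+\|y\|^2)^{-2}\le\int_0^\infty\omega e^{-\omega}F(\omega)\,d\omega\le C\int_0^1\omega F(\omega)\,d\omega .
$$
We split the last integral at $1/D_2$ and use $1/D_2\le(D_1D_2)^{-1/2}$ and (10). This gives
$$
\mathbb E(1+\|y\|^2)^{-2}\le C\Psi_0+Cp\int_{1/D_2}^1\omega^{1-N/2}\,d\omega. \tag{13}
$$

*Case $N\ge5$.* The last term in (13) is at most $CpD_2^{N/2-2}$, which is at most $C\Psi_0$ by (12).

*Case $N=4$.* The last term is $Cp\log D_2$. If $D_2\le1/\epsilon$, it is at most $C\Psi_0/w$ by (12). Otherwise, $p\log D_2\le D_2^{-3/2}\log D_2\le\epsilon$.

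*Case $N\le3$.* The last term is at most $Cp$, and it remains to bound the second part of the score. Put $R=\epsilon^{-2/(N+4)}$, so that $w^2=R^{N-4}$ and $R^{-N}=\epsilon/w$. Splitting at $\|y\|=R$ and using the density bound gives
$$
w^2\,\mathbb E(1+\|y\|^2)^{2-N}\le Cw^2\big(pR^{4-N}+R^{4-2N}\big)=C(p+\epsilon/w).
$$

In each case, (5) follows. ∎

### C.2 Proof of Lemma 2

**A general bound.** Let $\mu$ have positive masses $\mu_j$ at increasing points $t_j\ge1$. Put
$$
p_j=\mu_jt_j^{-N/2},\qquad P_j=\sum_{i\ge j}p_i,\qquad\beta_j=p_j/\sqrt{P_j}.
$$
We first prove that
$$
\chi^2(q_\delta,q_0)\le C\delta^2\sum_{i,j}\beta_i\beta_j\frac{\min(t_i,t_j)^{N/2}}{t_it_j}. \tag{14}
$$

Let $q_{\delta,j}$ be the $j$th Gaussian component, and let $Q_j(x)=x^T(\mathbf 1\mathbf 1^T+\kappa t_j\mathbf I)^{-1}x$. Then $q_{0,j}$ is within constant factors of $t_j^{-N/2}e^{-Q_j/2}$. Since $Q_i\le Q_j$ for $i\ge j$, we have $q_0\ge cP_je^{-Q_j/2}$ for every $j$.

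The perturbation multiplies the variance along $\mathbf 1$ by $1+\vartheta$, where $\vartheta=N\delta/(N+\kappa t_j)\le\min(1/8,\,C\delta/t_j)$. Let $\xi$ be the standardized coordinate along $\mathbf 1$, so that $\xi^2\le Q_j$. Then
$$
\left|\frac{q_{\delta,j}}{q_{0,j}}-1\right|=\left|\frac{e^{\vartheta\xi^2/(2+2\vartheta)}}{\sqrt{1+\vartheta}}-1\right|\le C\vartheta e^{Q_j/8}.
$$
Combining these estimates gives
$$
\frac{|q_\delta-q_0|}{\sqrt{q_0}}\le C\delta\sum_j\frac{\beta_j}{t_j}e^{-Q_j/8}.
$$
Squaring and using $\int e^{-(Q_i+Q_j)/8}dx\le C\min(t_i,t_j)^{N/2}$ proves (14). When $\mu$ has at most two atoms, the sum in (14) is at most $2\sum_j\beta_j^2t_j^{N/2-2}$.

**One atom.** The point mass at $t=\epsilon^{-1/2}$ makes the sum in (14) equal to $\epsilon$. This settles $N\ge5$, and it settles every $N$ when $\epsilon>2^{-8}$. Assume from now on that $\epsilon\le2^{-8}$.

**The case $N\le3$.** Put mass $\epsilon$ at $t_0=1$ and the remaining mass at $t_1=\epsilon^{-4/(N+4)}$. Then $P_0\ge t_1^{-N/2}$, so
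$$
\beta_0^2\le\epsilon^2t_1^{N/2}=I_N(\epsilon),\qquad\beta_1^2t_1^{N/2-2}\le t_1^{-2}=I_N(\epsilon).
$$

**The case $N=4$.** Let $B=\lfloor\frac14\log_2(1/\epsilon)\rfloor$. For $1\le j\le B$, set
$$
t_j=2^j,\qquad p_j=2\epsilon(B+1-j)/B^2,\qquad\mu_j=p_jt_j^2. \tag{15}
$$
Then $\epsilon\le\sum_jp_j\le2\epsilon$, which gives the required moment. The masses sum to at most $2\sqrt\epsilon$. Put the remaining mass at $t_{B+1}=1/\epsilon$.

For $j\le B$, we have $P_j\ge\epsilon(B+1-j)^2/B^2$, so $\beta_j^2\le4\epsilon/B^2$. Also, $\beta_{B+1}^2\le\epsilon^2$. The kernel in (14) is at most $2^{-|i-j|}$. The sum is therefore at most
$$
3\sum_j\beta_j^2\le12\epsilon/B+3\epsilon^2\le CI_4(\epsilon).\qquad∎
$$

## Appendix D. Proof of Theorem 5 and Corollary 1

Appendix A uses only four properties of the score: the bound $|g|\le2$, the sign of its mean, (5) and (7). Appendix B uses only the bound in Lemma 2 and membership of the constructed models in the class. It suffices to check these facts in each setting.

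**Part (a).** Now $D$ is known. Use $g=(D_1D_2)^{-1/2}\operatorname{sign}(y_1y_2)$, with $w=1$ and $\Psi=(D_1D_2)^{-1}$. Sheppard's formula gives the sign property and (5), and (1) gives (7). For the lower bound, use the one-atom measure. Under it, the nuisance is the same constant matrix in all the constructed models.

**Part (b).** The two averages follow a two-subject model with no larger noise levels, which gives the upper bounds. For the lower bounds, assign covariance $(N'/N)L(z)$ to each subject in a group of size $N'$, with $L$ as in (9) and $\kappa=1/2$. The averages then follow the two-subject construction with $\kappa=1/(2N)$.

**Part (c), upper bounds.** For $N\ne4$, they follow from $\mathcal N_0(\epsilon)\subset\mathcal N(\epsilon)$. For $N=4$, let $w=\{\log(e/\epsilon)\}^{-1/2}$ and
$$
g(y)=A(y)\big\{(1+\|y\|^2)^{-2}+w(1+\|y\|^2)^{-1}\big\}.
$$
Apply (11) with $\gamma=2$ and $\gamma=1$. The mean has the sign of $\delta$ and satisfies (5) with $\Psi=D_4^{-3}+w\Psi_0$. This $\Psi$ is bounded below by a constant on clean scans, so (7) holds.

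The function $(1+\|y\|^2)^{-4}$ is integrable on $\mathbb R^4$. The density bound, (12) and the case $N=4$ of Lemma 1 therefore give
$$
\mathbb Eg^2\le Cp+Cw^2\log(e/\epsilon)(\Psi_0+\epsilon)\le C(\Psi_0+\epsilon)\le C(\Psi+\epsilon)/w.
$$

**Part (c), lower bounds.** We need $\mu\{1\}\ge\epsilon$. If $N\ge5$ or $\epsilon>2^{-8}$, put mass $\epsilon$ at $1$ and the rest at $1/\epsilon$. The sum in (14) is then at most $2(\epsilon+\epsilon^2)$. In the remaining cases with $N\le3$, the two-atom measure of Appendix C.2 already qualifies.

For $N=4$ and $\epsilon\le2^{-8}$, multiply the $p_j$ and $\mu_j$ in (15) by $\sqrt B$, and add mass $\epsilon$ at $t_0=1$. These masses sum to at most $\epsilon+2\sqrt{B\epsilon}<1$. Put the rest at $1/\epsilon$. Now $P_0\ge\epsilon\sqrt B$, so $\beta_0^2\le\epsilon/\sqrt B$, while $\sum_{j\ge1}\beta_j^2\le4\epsilon/\sqrt B+\epsilon^2$. By (14),
$$
\chi^2(q_\delta,q_0)\le C\delta^2\epsilon/\sqrt{\log(e/\epsilon)}.\qquad∎
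$$

**Corollary 1.** Let $m$ be the effective number of scans in part (c). If $m\to\infty$, Theorem 3 with $\alpha=1/m$ gives a consistent test. If $m$ is bounded along a subsequence, Theorem 4(b) keeps the risk at least $1/2$ along that subsequence for some fixed $\theta>0$. Substituting the four formulas for $m$ shows that $m\to\infty$ is equivalent to $n\epsilon_n/a_n\to\infty$. ∎
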